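\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{xspace}

\spnewtheorem*{proofv}{Proof of Theorem 1}{\itshape}{\rmfamily}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\kkm}{{\tt Kernel $k$-means}\xspace}

\begin{document}
\title{All bandwidths at once: A Short and Exact Solution Path for Kernel Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short and Exact Solution Path for Kernel Clustering}
\institute{}
\maketitle

\begin{abstract}
The output of kernel $k$-means with the RBF kernel depends heavily on the bandwidth. Ordozgoiti and Belanche proposed to replace grid search by a sweep over the critical values at which the current clustering stops being a fixed point. We ask how many clusterings it takes to account for every bandwidth. We show that the sweep can meet exponentially many critical values, and that the optimal clustering can change exponentially often. Our main result is that a near-linear number suffices nonetheless. For any $n$ points of spread $\Delta$, in any dimension and for any $k$, we compute in polynomial time a list of $\bigO(n\log(n\Delta))$ clusterings, and never more than $\bigO(n^2\log n)$, such that at every bandwidth in $(0,\infty)$ one of them is an exact fixed point of kernel $k$-means with cost within a constant factor of the optimum. Any list of fixed points covering all bandwidths may need $\Omega(n)$ members, even for two clusters on the line. The upper bound rests on a new dimension-free inequality for distances to centroids in the feature space of the RBF kernel.
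\keywords{clustering \and kernel k-means \and hyperparameter tuning \and solution paths \and local search.}
\end{abstract}

\section{Introduction}
Kernel functions allow Lloyd's algorithm for $k$-means \cite{lloyd} to draw nonlinear boundaries between clusters. The resulting method, \kkm \cite{dhillon}, is most often used with the RBF kernel, whose bandwidth $\sigma$ largely decides what the algorithm finds. Without labels there is no clear way to set $\sigma$ in advance, so one usually runs the algorithm on a grid of values and compares the results. A grid says nothing about the values between its points.

Ordozgoiti and Belanche \cite{offgrid} proposed to let the data determine the values to be tried. Once \kkm has converged, they raise $\sigma$ to the \emph{critical value} at which some point changes cluster, let the algorithm converge again, and repeat. If the critical values are located exactly, this sweep produces a \emph{bandwidth path}: a division of the range of $\sigma$ into intervals, each with a clustering that is a fixed point on the entire interval. Their analysis bounds the cost of approximating one critical value. It leaves open how many there are, and so whether the whole range can be searched efficiently, by this method or by any other. Experience with other models is discouraging, as the exact solution paths of the support vector machine and of the lasso can be exponentially long \cite{gartner,mairal}.

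We answer the question in two parts. First, we show that the natural ways of tracing a path are exponential here as well. With $n$ points and two clusters, the sweep, restarts from a common initial partition, and exact optimization can each produce $2^{n/2-4}$ different clusterings (section \ref{sec:sweep}).

Second, we prove that a short path always exists and can be found in polynomial time. This is our main result (Theorem \ref{the:main}, section \ref{sec:path}). For every data set and every $k$, our algorithm covers all of $(0,\infty)$ with
\[
\bigO\big(n\cdot\min\{\log(n\Delta),\,n\log n\}\big)
\]
intervals, where $\Delta$ is the ratio of the largest to the smallest nonzero distance. The bound does not depend on $k$ or on the dimension. The clusterings are exact fixed points, and at every $\sigma$ they retain, up to a factor $1+1/n$, the guarantee of any given approximation algorithm for $k$-means. The reason is that a suitably chosen fixed point survives a change of $\sigma$ by a factor $1+\Omega(1/n)$, whatever the geometry of the data. We show that this is tight up to constant factors, so for polynomial spread the length of our path is optimal up to a factor $\bigO(\log n)$ (section \ref{sec:sensitivity}).

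\section{Related work}
The closest work is \cite{offgrid}, from which we take the notion of critical value and the idea of a warm-started sweep. Marin et al. \cite{marin} explain how a small bandwidth biases the \kkm objective towards dense regions. Costa and Thompson \cite{costa} choose bandwidths for a fuzzy kernel method by determining when its uniform solution loses stability. We know of no previous polynomial bound on the length of an exact bandwidth path for \kkm.

Solution paths have been studied mostly in supervised learning. Wang et al. \cite{wang} follow the solution of a support vector machine as the kernel parameter varies. Exponential lower bounds for regularization paths appear in \cite{gartner,mairal}, and Balcan and Sharma \cite{balcan} show that graph-based semi-supervised labelings can change exponentially often with the RBF bandwidth. The usual remedy is to accept approximate solutions, as Giesen et al. \cite{giesen} do for kernel parameters. Our path approximates the optimal cost too, but it satisfies the convergence condition of \kkm exactly.

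At a single bandwidth we use known local moves. Moving one point at a time is Hartigan's method \cite{hartigan}. Telgarsky and Vattani \cite{telgarsky} observed that its local optima keep the data away from the Voronoi boundaries, and our argument starts from this gap. Har-Peled and Sadri \cite{harpeled} used the gain from single-point moves to bound their number in terms of $n$ and the spread. Moves that merge and split clusters are studied by Nielsen and Nock \cite{nielsen}. Lloyd's algorithm can take exponential time \cite{vattani}, and finding a local optimum of Hartigan's method is PLS-hard \cite{manthey}, so we run neither to convergence. As in approximate local search \cite{orlin}, we only make moves with a large relative gain.

\section{Preliminaries}
Let $k\ge2$ and let $X$ be a collection of $n$ points of $\mathbb R^d$. Repetitions are allowed, but we assume that more than $k$ of the points are distinct. In particular, $n\ge3$. We write $\delta$ for the smallest nonzero distance in $X$ and $\Delta=\mathrm{diam}(X)/\delta$ for the \emph{spread}. A \emph{$k$-partition} divides $X$ into $k$ non-empty clusters. Logarithms are natural. Running times count arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$.

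\subsubsection{Kernels:}
The RBF kernel is $\kappa_\sigma(x,y)=\exp(-\|x-y\|^2/\sigma)$. Let $\phi$ be its feature map, and put
\[
\rho_\sigma(x,y)=\|\phi(x)-\phi(y)\|^2=2-2\kappa_\sigma(x,y).
\]
A cluster $\pi$ has centroid $m_\pi=|\pi|^{-1}\sum_{y\in\pi}\phi(y)$, and the squared distance from $\phi(x)$ to $m_\pi$ is
\begin{equation}\label{eq:dist}
D_\sigma(x,\pi)=\frac1{|\pi|}\sum_{y\in\pi}\rho_\sigma(x,y)-\frac1{2|\pi|^2}\sum_{y,z\in\pi}\rho_\sigma(y,z).
\end{equation}
The \emph{cost} of a $k$-partition $P$ is
\begin{equation}\label{eq:cost}
F_\sigma(P)=\sum_{\pi\in P}\sum_{x\in\pi}D_\sigma(x,\pi)=\sum_{\pi\in P}\frac1{2|\pi|}\sum_{y,z\in\pi}\rho_\sigma(y,z)\le n,
\end{equation}
and $\opt_\sigma>0$ is its minimum over $P$. As $\sigma$ grows, $\rho_\sigma$ does not increase and $\sigma\rho_\sigma$ does not decrease. By (\ref{eq:cost}), the same is true of $F_\sigma(P)$ and of $\opt_\sigma$. We omit the subscript $\sigma$ when it is clear.

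We will use the standard identity \cite{hartigan,telgarsky} that moving a point $x$ from a cluster $A$ with $|A|\ge2$ to another cluster $B$ changes the cost by
\begin{equation}\label{eq:move}
\frac{|B|}{|B|+1}D(x,B)-\frac{|A|}{|A|-1}D(x,A).
\end{equation}

An iteration of \kkm moves all points simultaneously to their closest centroids, leaving a point in place if its own centroid is among the closest. It never increases the cost. A partition is a \emph{fixed point} at $\sigma$ if no point moves. It is a \emph{strict} fixed point if every point is strictly closer to its own centroid than to any other.

\begin{definition}{(Bandwidth path)}
A bandwidth path on an interval $I\subseteq(0,\infty)$ is a division of $I$ into finitely many intervals, together with a $k$-partition for each of them that is a fixed point at every $\sigma$ in that interval. Its length is the number of intervals.
\end{definition}

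\section{The sensitivity of Kernel $k$-means to the bandwidth}
\label{sec:sensitivity}
How far can $\sigma$ move before a fixed point is lost? The algorithm only compares distances to centroids, so we need to know how fast these change. Each term of (\ref{eq:dist}) changes slowly. However, $D_\sigma(x,\pi)$ is a difference of two sums, and it can be smaller than both by an arbitrarily large factor, for instance when $x$ is the Euclidean mean of $\pi$ and $\sigma$ is large. The next theorem shows that this cancellation does no harm. We state it with one bandwidth per coordinate, that is, for the kernel $\kappa_{\boldsymbol\sigma}(x,y)=\exp(-\sum_i(x_i-y_i)^2/\sigma_i)$.

\begin{theorem}\label{the:sensitivity}
Let $x\in\mathbb R^d$ and let $\pi$ be any finite non-empty collection of points of $\mathbb R^d$. If $|\log(\sigma_i'/\sigma_i)|\le\epsilon$ for all $i$, then
\[
e^{-15\epsilon}D_{\boldsymbol\sigma}(x,\pi)\le D_{\boldsymbol\sigma'}(x,\pi)\le e^{15\epsilon}D_{\boldsymbol\sigma}(x,\pi).
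\]
\end{theorem}

We defer the proof to the appendix. To apply the theorem we need a partition whose assignments hold with some relative slack:
\begin{equation}\label{eq:slack}
D(x,B)\ge\Big(1+\frac1n\Big)D(x,A)\qquad\text{for all clusters }A\ne B\text{ and all }x\in A.
\end{equation}
By (\ref{eq:move}), this holds whenever no single move lowers the cost, and in particular for every optimal partition.

\begin{corollary}\label{cor:plateau}
If $P$ satisfies (\ref{eq:slack}) at $\sigma$, then $P$ is a fixed point at every $\sigma'$ with $|\log(\sigma'/\sigma)|\le1/(40n)$. If it is strict at $\sigma$, it is strict at $\sigma'$.
\end{corollary}
\begin{proof}
Two applications of Theorem \ref{the:sensitivity} give
\[
D_{\sigma'}(x,B)\ge e^{-3/(4n)}\Big(1+\frac1n\Big)D_{\sigma'}(x,A).
\]
The factor on the right exceeds $1$, because $\frac3{4n}\le\frac1{n+1}<\log(1+\frac1n)$ for $n\ge3$. If $P$ is strict at $\sigma$, then $D_\sigma(x,B)>0$. Hence $D_{\sigma'}(x,B)>0$, and strictness at $\sigma'$ follows.
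\qed
\end{proof}

Thus $\bigO(n)$ partitions are enough to cover any interval $[\sigma,2\sigma]$.

\paragraph{A tight example.}
No choice of fixed points can do better in general, even if we disregard their cost.

\begin{theorem}\label{the:linear}
For $k=2$ and all large $n$, there are $n$ points on the line, with $\Delta=\bigO(n)$, and an interval $[\sigma_0,2\sigma_0]$ on which every bandwidth path has length $\Omega(n)$.
\end{theorem}
\begin{proof}
We fix a small constant $t_0>0$ and then a constant $\epsilon>0$ much smaller than $t_0$. Write $t=1/\sigma$, and let $t$ range over $[t_0/2,t_0]$. Place $N=\lfloor(1-\epsilon)n/3\rfloor$ points at each of the three \emph{heavy} locations $-3$, $2$ and $4$. Let $M=n-3N$. Cut $[-3t_0,0]$ into $M$ equal segments and place a \emph{light} point in the middle third of each. We choose the light points $y_1<\dots<y_M$ algebraically independent over $\mathbb Q$. The spread is $\bigO(n)$.

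Suppose that a fixed point $(A,B)$ has copies of a heavy point $x$ in both clusters. Then $D(x,A)-D(x,B)=0$. Say that $y_1\in A$ and that $A$ has $a_x<|A|$ copies of $x$. As a function of $t$, this difference is a sum of exponentials in which $e^{-t(x-y_1)^2}$ has coefficient $-2/|A|+2a_x/|A|^2\ne0$. It therefore has finitely many zeros in $[t_0/2,t_0]$. After discarding finitely many values of $t$, we may assume that no fixed point splits a heavy location.

Uniformly over clusters $\pi$ with Euclidean mean $\bar\pi$, we have $D(x,\pi)/(2t)=(x-\bar\pi)^2+\bigO(t)$. This excludes three of the four ways to divide the heavy locations. Up to errors $\bigO(t_0+\epsilon)$:
\begin{itemize}
\item for $\{-3,2\},\{4\}$ the means are $-1/2$ and $4$, so the points at $2$ move;
\item for $\{-3,4\},\{2\}$ the means are $1/2$ and $2$, so the points at $4$ move;
\item for $\{-3,2,4\},\emptyset$ the means are $1$ and $0$, so the points at $-3$ move.
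\end{itemize}

So consider a fixed point in which $A$ contains the points at $-3$ and $B$ those at $2$ and $4$. For real $y$, let $H(t,y)=(D(y,B)-D(y,A))/t$. Without the light points, this function would be
\[
\frac1t\Big(2e^{-t(y+3)^2}-e^{-t(y-2)^2}-e^{-t(y-4)^2}-\frac{1-e^{-4t}}2\Big),
\]
which is analytic at the origin and equals $-24y-51t+\bigO(t^2+t|y|)$. The light points change the distribution of each cluster by $\bigO(\epsilon)$ in total variation. By (\ref{eq:dist}), they change $H$ and its first derivatives by $\bigO(\epsilon)$. Hence, for $t\in[t_0/2,t_0]$, $y\in[-3t_0,0]$ and large $n$,
\[
\partial_tH\le-50,\qquad|\partial_yH|\le25,\qquad H(t,y_1)>0>H(t,y_M).
\]
It follows that $y_1\in A$ and $y_M\in B$, so $y_j\in A$ and $y_{j+1}\in B$ for some $j$. Whenever this partition is a fixed point, $H(t,y_j)\ge0\ge H(t,y_{j+1})$, and so
\[
0\le H(t,y_j)\le25(y_{j+1}-y_j)\le150\,t_0/M.
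\]
As $\partial_tH\le-50$, this confines $t$ to an interval of length $3t_0/M$. Covering $[t_0/2,t_0]$ takes at least $M/6\ge\epsilon n/6$ partitions.
\qed
\end{proof}

\section{Following the critical values}
\label{sec:sweep}
Before constructing a short path, we examine the direct ways of obtaining one.

\subsection{A first approach}
Following \cite{offgrid}, the \emph{critical value} of a fixed point $P$ at $\sigma$ is the infimum of the bandwidths above $\sigma$ at which $P$ is not a fixed point. The \emph{exact sweep} first runs \kkm at some initial bandwidth. It then repeatedly advances to the critical value and reruns the algorithm, from the current partition, immediately above that value. This is well defined: the algorithm tests the signs of finitely many analytic functions of $\sigma$, and these signs are constant just to the right of any point. The method of \cite{offgrid} approximates the exact sweep to a chosen precision.

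Two alternatives are to restart from the same partition at every $\sigma$, which is the limit of ever finer grid searches, and to compute the optimum at every $\sigma$. All three can produce exponentially many clusterings.

\begin{theorem}\label{the:exponential}
Let $k=2$ and let $n\ge8$ be even.
\begin{enumerate}
\item[(i)] There are $n$ points in $\mathbb R^{n/2}$ and a partition $P_0$ such that \kkm, started from $P_0$, has at least $2^{n/2-4}$ different outputs for $\sigma\in[1/2,2]$. The exact sweep started from $P_0$ at $\sigma=1/2$ also visits at least $2^{n/2-4}$ partitions in this range.
\item[(ii)] There are $n$ points in $\mathbb R^{n/2}$ for which at least $2^{n/2-3}$ different partitions are the unique optimum at some $\sigma\in[1/2,1]$.
\end{enumerate}
\end{theorem}

The idea is to make the clustering spell out the binary digits of a function of $\sigma$, in the manner of the threshold networks used for analog-to-digital conversion \cite{tank}. We use the signed dyadic expansion that appears, for another purpose, in \cite[Lemma 2]{offgrid}.

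\begin{proof}
Let $g\in(0,1)$ be an odd multiple of $2^{-m}$. Define its \emph{digits} by
\begin{equation}\label{eq:digits}
s_i=\sign\Big(g-\sum_{1\le j<i}2^{-j}s_j\Big),\qquad i=1,\dots,m.
\end{equation}
For any signs $s_j$, the sum in (\ref{eq:digits}) is an even multiple of $2^{-m}$, so the argument of $\sign$ has absolute value at least $2^{-m}$. By induction, the digits satisfy $|g-\sum_{j\le i}2^{-j}s_j|\le2^{-i}$. For $i=m$ both terms are odd multiples of $2^{-m}$, so they are equal. Thus the digits determine $g$.

Both data sets have the form $\{\pm v_i\}$, for $n/2$ vectors $v_i$ specified by their Gram matrix $G$. A sign vector $s$ defines the partition $P(s)=(A,-A)$ with $A=\{s_iv_i\}$. Write $t=1/\sigma$ and
\[
W_{ij}=\tfrac12\big(\kappa(v_i,v_j)-\kappa(v_i,-v_j)\big)=e^{-t(G_{ii}+G_{jj})}\sinh(2tG_{ij}).
\]
The two centroids have the same norm, so $D(v_i,-A)-D(v_i,A)=\frac8n\sum_jW_{ij}s_j$, and the opposite value is obtained for $-v_i$. An iteration therefore maps $P(s)$ to $P(s')$, where $s_i'=\sign(\sum_jW_{ij}s_j)$, or $s_i'=s_i$ if the sum vanishes. Moreover, $F(P(s))$ equals $-\frac4n\sum_{i,j}W_{ij}s_is_j$ plus a term independent of $s$. Below, $\lambda>0$ is sufficiently small, and implied constants do not depend on $\lambda$, $t$ or $s$.

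(i) Let $m=n/2-1$ and use the indices $0,\dots,m$. Set $G_{ii}=\lambda^{4i}$, and for $i\ge1$ set
\[
G_{0i}=\lambda^{4i-1},\qquad G_{ji}=-2^{-j}\lambda^{4i-1}\quad(1\le j<i).
\]
As $|G_{ij}|\le\lambda\sqrt{G_{ii}G_{jj}}$ for $i\ne j$, the symmetric matrix $G$ is positive definite. For $t\in[1/2,2]$ we have $\sum_jW_{0j}s_j=e^{-2t}\sinh(2t)s_0+\bigO(\lambda)$, so $s_0$ never changes. For $i\ge1$,
\[
\sum_jW_{ij}s_j=2t\lambda^{4i-1}\Big(e^{-t}s_0-\sum_{1\le j<i}2^{-j}s_j+\bigO(\lambda)\Big).
\]
Choose $t$ so that $g=e^{-t}$ is one of the $2^{m-3}$ odd multiples of $2^{-m}$ in $(1/4,1/2)$. From any $P(s)$ with $s_0=1$, after $i$ iterations $s_1,\dots,s_i$ are the first $i$ digits of $g$, and they remain so. The output thus determines $g$. Let $P_0=P(1,\dots,1)$. This gives the first claim. The sweep from $P_0$ holds a fixed point of the form $P(s)$ with $s_0=1$ at every $\sigma\in[1/2,2]$, so it visits each of these outputs.

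(ii) Let $m=n/2-2$, use the indices $-1,0,\dots,m$, and let $t\in[1,2]$. Suppose first that $G=I$. The kernel matrix is then $K=(1-c)I+c\mathbf 1\mathbf 1^T-(c-c^2)\Pi$, where $c=e^{-2t}$ and $\Pi$ is the permutation matrix of $x\mapsto-x$. The cost of any $2$-partition is $n-\mathbf 1^TK\mathbf 1/n-w^TKw$, where $w$ is a unit vector orthogonal to $\mathbf 1$ and constant on each cluster. It is minimal exactly when $\Pi w=-w$, that is, on the partitions $P(s)$. By compactness, every optimum is still of the form $P(s)$ for all $t\in[1,2]$ if $G$ is close enough to $I$.

Fix a small $\theta>0$ before choosing $\lambda$, and let $\beta=(e^{-\theta}-e^{-2\theta})^{-1}$. Set $G_{00}=1+\theta$, the other diagonal entries to $1$, and $G_{-1,0}=\lambda$. For $i\ge1$ set
\[
G_{0i}=\beta\lambda^{i+1},\qquad G_{-1,i}=-\beta e^{-2\theta}\lambda^{i+1},\qquad G_{ji}=-2^{-j}\lambda^{i+1}\quad(1\le j<i).
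\]
An optimal $P(s)$ cannot be improved by changing one sign, so $s_i\sum_{j\ne i}W_{ij}s_j\ge0$ for all $i$. For $i=0$ this forces $s_0=s_{-1}$, and by exchanging the clusters we may take both to be $1$. For $i\ge1$ we then have
\[
\sum_{j\ne i}W_{ij}s_j=2te^{-2t}\lambda^{i+1}\Big(g(t)-\sum_{1\le j<i}2^{-j}s_j+\bigO(\lambda)\Big),
\]
where $g(t)=\beta(e^{-\theta t}-e^{-2\theta})$ takes every value in $[0,1]$. When $g(t)$ is one of the $2^{m-1}$ odd multiples of $2^{-m}$, the signs $s_1,\dots,s_m$ must be its digits.
\qed
\end{proof}

\subsection{Where the exponential comes from}
The statements about restarts and about the optimum rest on finitely many strict inequalities, so they persist under small perturbations of the data. The statement about the sweep uses symmetry, which makes two points switch clusters at the same time. For two clusters such simultaneous moves are essential.

\begin{proposition}
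Let $k=2$. The exact sweep meets at most $8n^3$ critical values $\sigma\le\mathrm{diam}(X)^2$ at which the first iteration moves only one point.
\end{proposition}
\begin{proof}
Let $T_\sigma=\sum_{y\in X}D_\sigma(y,X)$. The cost of the current partition is at most $T_\sigma$, and neither quantity increases during the sweep. Suppose that $x$ alone moves from $A$ to $B$ at the critical value $\sigma$. By continuity, $D(x,A)=D(x,B)$ at $\sigma$. Call this value $D$. For $\pi\in\{A,B\}$,
\[
\sqrt D\ge\langle\phi(x),\phi(x)-m_\pi\rangle=\frac1{2|\pi|}\sum_{y\in\pi}\rho(x,y).
\]
Averaging gives $\sqrt D\ge\frac1{2n}\sum_{y\in X}\rho(x,y)\ge T_\sigma/(2n)$. By (\ref{eq:move}), the move lowers the cost by
\[
D\Big(\frac1{|A|-1}+\frac1{|B|+1}\Big)\ge\frac{4D}n\ge\frac{T_\sigma^2}{n^3}.
\]
This happens at most $2n^3/\tau$ times while $T_\sigma\in[\tau,2\tau]$. For $\sigma\le\mathrm{diam}(X)^2$, a farthest pair $y,z$ gives $T_\sigma\ge\rho(y,z)/2>1/2$. Summing over $\tau=\frac12,1,2,\dots$ completes the proof.
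\qed
\end{proof}

This suggests moving points one at a time. In the next section we do so, and obtain a bound for all $k$ and all bandwidths with no assumption on the data.

\section{A short and exact bandwidth path}
\label{sec:path}
Corollary \ref{cor:plateau} tells us to look for partitions that satisfy (\ref{eq:slack}). Two difficulties remain: (1) we must find such partitions efficiently and without giving up cost, and (2) steps of a fixed ratio do not cover $(0,\infty)$ in finite time. One additional condition deals with both.

\subsection{Firm partitions}
Let $R_\sigma(P)=\max_{\pi\in P}\max_{x\in\pi}D_\sigma(x,\pi)$. Note that $0<F(P)/n\le R(P)\le F(P)$.

\begin{definition}{(Firm partition)}
A $k$-partition $P$ is firm at $\sigma$ if it satisfies (\ref{eq:slack}) and
\begin{equation}\label{eq:apart}
\|m_A-m_B\|^2\ge\frac{R(P)}{2n}\qquad\text{for all clusters }A\ne B.
\end{equation}
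\end{definition}

\begin{lemma}\label{lem:move}
If $P$ is not firm, one of the following moves yields a $k$-partition of cost at most $(1-\frac1{10n^3})F(P)$: merging two clusters while making one point a singleton, or moving one point to another cluster.
\end{lemma}
\begin{proof}
Write $R=R(P)$. It suffices to lower the cost by $R/(10n^2)$.

Suppose that (\ref{eq:apart}) fails for $A,B$. Let $y$ be a point that attains $R$, and name the two clusters so that $y\notin B$. The cluster of $y$ has at least two points, as $R>0$. Make $y$ a singleton and merge $B$ with what remains of $A$. Use $\phi(y)$ as the center of $\{y\}$, $m_A$ as that of the merged cluster, and the old centroids elsewhere. The sum of squared distances to the centers changes by $|B|\,\|m_A-m_B\|^2-R<-R/2$, and passing to the new centroids can only lower it further.

Now suppose that (\ref{eq:apart}) holds and (\ref{eq:slack}) fails for $x\in A$ and $B$. Then
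\[
\frac R{2n}\le\|m_A-m_B\|^2\le2D(x,A)+2D(x,B)\le5D(x,A).
\]
In particular, $|A|\ge2$. By (\ref{eq:move}), moving $x$ to $B$ changes the cost by at most
\[
\Big(1-\frac1n\Big)\Big(1+\frac1n\Big)D(x,A)-\Big(1+\frac1n\Big)D(x,A)\le-\frac{D(x,A)}n\le-\frac R{10n^2}.
\]
\qed
\end{proof}

\begin{lemma}\label{lem:margin}
If $P$ is firm, then $D(x,B)-D(x,A)\ge R(P)/(12n^2)$ for all clusters $A\ne B$ and all $x\in A$. In particular, $P$ is a strict fixed point.
\end{lemma}
\begin{proof}
By (\ref{eq:slack}), the difference is at least $D(x,B)/(n+1)$. Since $D(x,A)\le D(x,B)$, we also have $4D(x,B)\ge\|m_A-m_B\|^2\ge R(P)/(2n)$. Finally, $8n(n+1)\le12n^2$.
\qed
\end{proof}

\subsection{Bandwidths that can be skipped}
Fix the two thresholds
\[
\eta=(10n)^{-5},\qquad R_0=\frac1{200n^2}.
\]
We call $\sigma$ \emph{active} if $\eta<\kappa_\sigma(x,y)<1-\eta$ for some $x,y\in X$. A \emph{quiet interval} is a maximal interval of bandwidths that are not active. The first quiet interval is $(0,\delta^2/\log(1/\eta)]$, and the last one is unbounded. We show that there are few active bandwidths, and that one firm partition serves for an entire quiet interval.

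\begin{lemma}\label{lem:active}
The set $\{\log\sigma:\sigma\text{ is active}\}$ is a finite union of open intervals of length at least $1$. Its measure is $\Lambda=\bigO(\min\{\log(n\Delta),\,n\log n\})$.
\end{lemma}
\begin{proof}
A pair at distance $r>0$ contributes the translate by $2\log r$ of a fixed open interval, whose length is
\[
L=\log\frac{\log(1/\eta)}{\log(1/(1-\eta))},\qquad1\le L=\bigO(\log n).
\]
Hence $\Lambda\le L+2\log\Delta$. For the other bound we use a standard property of a minimum spanning tree of $X$. If the longest edge on the tree path from $x$ to $y$ has length $\ell$, then $\ell\le\|x-y\|\le n\ell$. All distances therefore lie in $n-1$ intervals of the form $[\ell,n\ell]$, and $\Lambda\le(n-1)(L+2\log n)$.
\qed
\end{proof}

Fix $\alpha\in[1,2n]$. We say that $P$ \emph{serves} the bandwidth $\sigma$ if it is a strict fixed point at $\sigma$ and $F_\sigma(P)\le(1+\frac1n)\,\alpha\,\opt_\sigma$.

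\begin{lemma}\label{lem:serve}
Let $P$ be firm at $\sigma$, with $F_\sigma(P)\le\alpha\,\opt_\sigma$, and let $R=R_\sigma(P)$.
\begin{enumerate}
\item[(a)] $P$ serves every $\sigma'\in[\sigma,\sigma e^{1/(40n)}]$.
\item[(b)] If $R>R_0$ and $\sigma$ lies in a quiet interval $J$, then $P$ serves every $\sigma'\in J$.
\item[(c)] If $R\le R_0$, then $P$ serves every $\sigma'\ge\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma \ref{lem:margin} and Corollary \ref{cor:plateau}, $P$ is a strict fixed point at $\sigma'$. Also, $F_{\sigma'}(P)\le F_\sigma(P)$ and $\opt_\sigma\le e^{1/(40n)}\opt_{\sigma'}$.

(b) By continuity, each kernel entry stays in $[0,\eta]$ or stays in $[1-\eta,1]$ throughout $J$. So each $\rho(x,y)$ varies by at most $2\eta$. By (\ref{eq:dist}) and (\ref{eq:cost}), each $D(x,\pi)$ varies by at most $3\eta$, and the cost of any partition by at most $n\eta$. The gap in Lemma \ref{lem:margin} exceeds $1/(2400n^4)>6\eta$, so $P$ remains a strict fixed point. Moreover,
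\[
\opt_\sigma\ge\frac R\alpha>\frac1{400n^3},\qquad\text{whence}\qquad n\eta\le\frac{\opt_\sigma}{250n}.
\]
Every cost thus changes by a factor within $1\pm\frac1{250n}$, which gives the claim.

(c) Let $\tilde\rho=(\sigma'/\sigma)\rho_{\sigma'}$, and let $\tilde D$ and $\tilde F$ be obtained from $\tilde\rho$ by (\ref{eq:dist}) and (\ref{eq:cost}). These are the quantities at $\sigma'$, multiplied by a common factor. We have $\tilde\rho\ge\rho_\sigma$ for all pairs. If $y$ and $z$ share a cluster of $P$, then $\rho_\sigma(y,z)\le4R$, and so $\kappa_\sigma(y,z)\ge1-2R$. With $u=\|y-z\|^2/\sigma$,
\[
\tilde\rho(y,z)\le2u\le2(e^u-1)=\frac{\rho_\sigma(y,z)}{\kappa_\sigma(y,z)}\le\frac{\rho_\sigma(y,z)}{1-2R}\le\rho_\sigma(y,z)+9R^2.
\]
For $x\in A$ and $B\ne A$, equation (\ref{eq:dist}) now gives
\[
\tilde D(x,A)\le D_\sigma(x,A)+9R^2,\qquad\tilde D(x,B)\ge D_\sigma(x,B)-\tfrac92R^2.
\]
Since $R\le R_0$, we have $\frac{27}2R^2<R/(12n^2)$, and $P$ remains a strict fixed point by Lemma \ref{lem:margin}. Finally, $\tilde F(P)\le F_\sigma(P)/(1-2R)\le(1+\frac1n)F_\sigma(P)$, while $\tilde F(Q)\ge\opt_\sigma$ for every $k$-partition $Q$.
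\qed
\end{proof}

\subsection{Computing the path}
\subsubsection{Algorithm overview.}
Algorithm \ref{alg:path} sweeps upwards with warm starts, as in \cite{offgrid}. In each round it makes the current partition firm, and then advances as far as Lemma \ref{lem:serve} allows. It never needs to locate a critical value.

The algorithm uses a subroutine $\mathcal A$ that, given $\sigma$, returns a $k$-partition of cost at most $\alpha\,\opt_\sigma$. Its output need not be a fixed point. The requirement $\alpha\le2n$ is no restriction, because farthest-first traversal \cite{gonzalez} in feature space achieves it. Indeed, if that method covers the data with $k$ balls of radius $r$, its cost is at most $nr^2$, and it exhibits $k+1$ points at mutual distance at least $r$, so $\opt_\sigma\ge r^2/2$.

\begin{algorithm}[t]
\caption{Bandwidth path}
Input: data set $X$, number of clusters $k$, subroutine $\mathcal A$.
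\begin{algorithmic}[1]
\STATE $\sigma\gets\delta^2/\log(1/\eta)$; $\sigma^-\gets0$; $P\gets$ any $k$-partition
\LOOP
\STATE $P\gets$ whichever of $P$ and $\mathcal A(\sigma)$ has the lower cost at $\sigma$
\WHILE{$P$ is not firm at $\sigma$}
\STATE Apply the move of Lemma \ref{lem:move} to $P$
\ENDWHILE
\IF{$R_\sigma(P)\le R_0$}
\STATE Output $P$ for the interval $(\sigma^-,\infty)$ and stop
\ENDIF
\STATE $\sigma^+\gets\sigma e^{1/(40n)}$
\IF{$\sigma$ lies in a quiet interval $J$}
\STATE $\sigma^+\gets\max\{\sigma^+,\sup J\}$
\ENDIF
\STATE Output $P$ for the interval $(\sigma^-,\sigma^+]$
\STATE $\sigma^-\gets\sigma^+$; $\sigma\gets\sigma^+$
\ENDLOOP
\end{algorithmic}
\label{alg:path}
\end{algorithm}

\begin{theorem}\label{the:main}
For every data set $X$ and every $k$, Algorithm \ref{alg:path} outputs a bandwidth path on $(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] At every $\sigma>0$, the partition given by the path is a strict fixed point of \kkm and has cost at most $(1+\frac1n)\,\alpha\,\opt_\sigma$.
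\item[(ii)] The length of the path is $\bigO(n\min\{\log(n\Delta),\,n\log n\})$.
\item[(iii)] The algorithm calls $\mathcal A$ once per interval and makes $\bigO(n^3\log n)$ moves in total. Apart from these calls, it performs $\bigO(n^2d+kn^4\log n)$ operations.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Moves lower the cost, so the inner loop ends with a firm partition of cost at most $\alpha\,\opt_\sigma$. By Lemma \ref{lem:serve}, this partition serves $[\sigma,\sigma^+]$, or $[\sigma,\infty)$ if the algorithm stops. It remains to consider the bandwidths below the initial $\sigma$. In the first round, some cluster contains two distinct points, for which $\rho\ge2-2\eta$. Hence $R\ge(2-2\eta)/4>R_0$, and by Lemma \ref{lem:serve}(b) the first partition serves all of $(0,\sigma]$.

(ii) In the unbounded quiet interval all kernel entries are at least $1-\eta$, so $R\le2\eta\le R_0$. A round that starts there is the last. At most two rounds start in any other quiet interval, because the first one reaches or passes its right end. At most $40n\ell+1$ rounds start in a component of the active set of logarithmic length $\ell$. By Lemma \ref{lem:active}, there are at most $\Lambda$ such components and at most $\Lambda+1$ quiet intervals. The number of rounds is therefore at most $40n\Lambda+3\Lambda+2$.

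(iii) Follow the cost of the current partition at the current bandwidth. It starts at no more than $n$. It does not increase when $\sigma$ grows or when $P$ is replaced by $\mathcal A(\sigma)$, and each move multiplies it by at most $1-1/(10n^3)$. At the end of every round but the last, it exceeds $R_0$. These rounds together thus make at most $10n^3\log(n/R_0)$ moves. In the last round the inner loop starts within a factor $2n$ of the optimum, so it makes at most $10n^3\log(2n)$ moves.

Computing the distances and the quiet intervals takes $\bigO(n^2d+n^2\log n)$ operations. In each round, we compute the kernel matrix and the $nk$ sums $\sum_{y\in\pi}\kappa(x,y)$ in $\bigO(n^2)$ operations, which is $\bigO(n^4\log n)$ overall by (ii). These sums give all distances from points to centroids and between centroids in $\bigO(nk)$ operations. Within the same bound we can test firmness, select a move and update the sums.
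\qed
\end{proof}

Two choices of $\mathcal A$ are of particular interest. Ahmadian et al. \cite{ahmadian} give a polynomial-time $(9+\epsilon)$-approximation for $k$-means in any finite metric space, with centers chosen among given points. Restricting the centers to the points $\phi(x)$ at most doubles the optimum, as (\ref{eq:cost}) shows by averaging over the choice of center in each cluster. At the other extreme, we may let $\mathcal A$ be exhaustive search.

\begin{corollary}
A bandwidth path on $(0,\infty)$ with the length in Theorem \ref{the:main}, and with cost $\bigO(\opt_\sigma)$ at every $\sigma$, can be computed in polynomial time. A path of that length with cost at most $(1+\frac1n)\opt_\sigma$ at every $\sigma$ always exists.
\end{corollary}

By Theorem \ref{the:exponential}(ii), replacing $1+\frac1n$ by $1$ would make the length exponential. Note also that any quality index that depends only on the partition, such as the nearest-neighbour cost of \cite{offgrid}, can be optimized exactly along the path with one evaluation per interval.

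\subsection{Other kernels and several bandwidths}
The search in \cite{offgrid} adjusts a single parameter at a time. Theorem \ref{the:sensitivity} lets us vary several together, and it applies to all kernels of the form
\begin{equation}\label{eq:mixture}
\kappa_{\boldsymbol\sigma}(x,y)=\int\exp\Big(-w\sum_i\frac{(x_i-y_i)^2}{\sigma_i}\Big)\,d\mu(w),
\end{equation}
where $\mu$ is a probability measure on $(0,\infty)$. By Schoenberg's theorem \cite{schoenberg}, up to scaling and an additive constant, these include every non-constant continuous radial kernel that is positive definite in all dimensions. The Laplacian, Mat\'ern and rational quadratic kernels are examples.

\begin{corollary}
Consider a kernel (\ref{eq:mixture}) whose coordinates form $q$ groups, with one bandwidth per group. Let each bandwidth range over an interval whose endpoints have ratio $\Gamma>1$. The parameter range can be divided into $\lceil40n\log\Gamma\rceil^q$ boxes, each served by one partition. Each partition is found with one call to $\mathcal A$ and $\bigO(n^3\log n)$ moves.
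\end{corollary}
\begin{proof}
Since $D$ is linear in the kernel, integrating Theorem \ref{the:sensitivity} with respect to $\mu$ extends it to (\ref{eq:mixture}). Lemmas \ref{lem:move} and \ref{lem:margin} only use that the feature map is injective. Take boxes of logarithmic side at most $\epsilon=1/(40n)$, and make the output of $\mathcal A$ firm at one corner of each. By the proof of Corollary \ref{cor:plateau}, it is a strict fixed point on the whole box. Each $\rho(x,y)$, and hence each cost, stays within a factor $e^{\pm\epsilon}$ of its value at that corner, and $e^{2\epsilon}\le1+1/n$.
\qed
\end{proof}

\section{Conclusion}
We have shown that the entire bandwidth range of \kkm can be searched in polynomial time. Following critical values, restarting the algorithm and tracking the optimum can each yield exponentially many clusterings. A sweep through firm partitions needs only $\bigO(n\log(n\Delta))$ of them, and it provides an exact fixed point of provably good cost at every bandwidth. The path does not list every fixed point, which Theorem \ref{the:exponential} shows no short list can do.

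Some questions remain. For data of superpolynomial spread, the worst-case length of the shortest path lies between $\Omega(n)$ and $\bigO(n^2\log n)$, and we do not know whether it is always near-linear. Our results are theoretical and we have not optimized the constants. It would be useful to measure how many moves the algorithm makes on real data, and how its clusterings compare with those of the original sweep.

\section*{Appendix}
\begin{proofv}
We use the Taylor expansion of the kernel around $x$ to write $D$ as a sum of three non-negative terms, and then bound the derivative of each by the first two.

Assume $\epsilon>0$. For $\tau\in[0,\epsilon]$, let $\sigma_i(\tau)=\sigma_i(\sigma_i'/\sigma_i)^{\tau/\epsilon}$ and $D=D_{\boldsymbol\sigma(\tau)}(x,\pi)$. Dots denote derivatives with respect to $\tau$. It suffices to show that $|\dot D|\le15D$, for then $e^{-15\tau}D$ is non-increasing and $e^{15\tau}D$ is non-decreasing.

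Draw $y$ uniformly from $\pi$, and let $Y$ have coordinates $(y_i-x_i)/\sqrt{\sigma_i(\tau)}$. Let $Y'$ be an independent copy of $Y$. Then $\dot Y=\frac12MY$, where $M$ is a fixed diagonal matrix with entries in $[-1,1]$. Define
\[
u=\|Y\|^2,\qquad u'=\|Y'\|^2,\qquad z=2\langle Y,Y'\rangle,\qquad r=\|Y-Y'\|^2=u+u'-z.
\]
These satisfy $|\dot u|\le u$, $|\dot r|\le r$ and $|z|,|\dot z|\le2\sqrt{uu'}$. Put $h=1-e^{-u}$ and $h'=1-e^{-u'}$. We will repeatedly use
\begin{equation}\label{eq:h}
(u+u^2/2)\,e^{-u}\le h.
\end{equation}
Let $\psi(z)=1-(1+z)e^{-z}=\int_0^zwe^{-w}\,dw$, which is non-negative for all real $z$, and set
\[
p=\E h,\qquad\ell=\sqrt2\,\E[e^{-u}Y],\qquad Q=e^{-u-u'}(e^z-1-z)=e^{-r}\psi(z).
\]
By independence, $p^2=\E[hh']$ and $\|\ell\|^2=\E[ze^{-u-u'}]$. Therefore
\begin{equation}\label{eq:split}
D=\E\big[1-e^{-u}-e^{-u'}+e^{-r}\big]=p^2+\|\ell\|^2+\E Q\ge p^2+\|\ell\|^2.
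\end{equation}

For the first two terms, (\ref{eq:h}) and the inequality $\sqrt2\,u^{3/2}\le u+u^2/2$ give
\[
|\dot p|\le\E[ue^{-u}]\le p,\qquad\|\dot\ell\|\le\tfrac12\|\ell\|+\sqrt2\,\E[u^{3/2}e^{-u}]\le\tfrac12\|\ell\|+p.
\]
For the third, $\dot Q=-\dot rQ+z\dot z\,e^{-u-u'}$, so
\[
|\dot Q|\le rQ+4uu'e^{-u-u'}\le rQ+4hh'.
\]
We claim that $rQ\le8hh'$.

If $z\le0$, then $e^z-1-z\le z^2/2\le2uu'$. As $r\le2(u+u')$,
\[
rQ\le4uu'(u+u')e^{-u-u'}\le8\Big(u+\frac{u^2}2\Big)\Big(u'+\frac{u'^2}2\Big)e^{-u-u'}\le8hh'.
\]

If $z>0$, then $\psi(z)=4\int_0^{z/2}we^{-2w}\,dw\le4\psi(z/2)$. Using $re^{-r/2}\le1$, then $z/2\le\sqrt{uu'}$ and the Cauchy--Schwarz inequality, we obtain
\[
rQ\le4e^{-r/2}\psi(z/2)=4e^{-(u+u')/2}\sum_{j\ge2}\frac{(z/2)^j}{j!}\le4\sqrt{\psi(u)\psi(u')}.
\]
Since $h^2-\psi(u)=e^{-u}(e^{-u}-1+u)\ge0$, the right-hand side is at most $4hh'$. This proves the claim.

It follows that $\E|\dot Q|\le12p^2$. Differentiating (\ref{eq:split}), we conclude that
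\[
|\dot D|\le2p^2+\big(\|\ell\|^2+2p\|\ell\|\big)+12p^2\le15p^2+2\|\ell\|^2\le15D.
\]
\qed
\end{proofv}

\end{document}
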